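\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\def\T{\mathrm{T}}\def\RR{\mathbb{R}}\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}
\def\eps{\varepsilon}
\def\A{\mathbf{A}}\def\B{\mathbf{B}}\def\E{\mathbf{E}}\def\F{\mathbf{F}}
\def\I{\mathbf{I}}\def\M{\mathbf{M}}\def\Pm{\mathbf{P}}\def\Q{\mathbf{Q}}
\def\Tm{\mathbf{T}}\def\U{\mathbf{U}}\def\V{\mathbf{V}}\def\W{\mathbf{W}}
\def\X{\mathbf{X}}\def\Y{\mathbf{Y}}\def\Z{\mathbf{Z}}
\def\Th{\bm{\Theta}}\def\tv{\bm{\theta}}\def\Om{\bm{\Omega}}
\def\hU{\hat{\mathbf{U}}}\def\hL{\hat{\mathbf{L}}}\def\hF{\hat{\mathbf{F}}}
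\def\hB{\hat{\mathbf{B}}}\def\hTh{\hat{\bm{\Theta}}}
\def\av{\mathbf{a}}\def\ev{\mathbf{e}}\def\fv{\mathbf{f}}
\def\uv{\mathbf{u}}\def\yv{\mathbf{y}}\def\one{\mathbf{1}}

\title{Minimax Estimation of Mixed Memberships\\ with an Arbitrary Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies estimation in the Mixed Membership Stochastic Block Model (MMSB) when the number $K$ of communities may grow and nothing is assumed about the rank or the condition number of the community matrix. We give a polynomial-time algorithm whose normalized Frobenius errors, for the memberships and for the community matrix, are at most a constant times
$\bigl(K^{-1}\sum_{k\le K}\min\{1,D\log n/\lambda_k^2\}\bigr)^{1/2}$.
Here $D\ge\log n$ bounds the expected degrees and $\lambda_k$ are the singular values of the edge probability matrix. For $3\le K\le n^{1-c}$ and $D\le n/K$ this is the minimax rate for every spectrum, logarithm included. In the well-conditioned case, the rate $K\sqrt{\log n/(\rho^2n)}$ of Panov, Slavnov and Ushakov improves to $\sqrt{K\log n/(\rho n)}$ throughout the range where it is informative.
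\end{abstract}

\section{Introduction}
\label{sec:intro}

The communities of a real network often overlap: a researcher works in several fields, and a gene takes part in several pathways. The Mixed Membership Stochastic Block Model (MMSB)~\cite{Airoldi} describes such a network by a matrix $\Th$, which holds the memberships of $n$ nodes in $K$ communities, and a matrix $\B$ of edge probabilities between the communities. Most estimators with proven guarantees consist of three steps:
\begin{enumerate}
\item The nodes are embedded using eigenvectors of the adjacency matrix.
\item The vertices of a simplex which approximately contains the embedded nodes are located.
\item The parameters are computed from the vertices by least squares.
\end{enumerate}

Panov, Slavnov and Ushakov~\cite{PSU} carry out step (2) by successive projections. Their main theorem bounds the relative Frobenius errors of the resulting SPOC algorithm, for both $\Th$ and $\B$, by
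\begin{equation}
\label{eq:spoc}
CK\sqrt{\frac{\log n}{\rho^2n}},\qquad \rho=\max_{k,l}B_{kl}.
\end{equation}
The matrix $\B$ must have full rank, and $C$ depends on the condition numbers of $\B$ and $\Th$.

Later work sharpened this bound. Let $\lambda_K$ be the $K$-th singular value of $\Th\B\Th^\T$. For well-conditioned $\Th$, Mao, Sarkar and Chakrabarti~\cite{MSC} bound the error in every row of $\Th$ by $\sqrt{Kn\rho}/\lambda_K$, times logarithms and a factor which depends on the spread of the spectrum. In the setting of~\eqref{eq:spoc} this is $K^{3/2}/\sqrt{n\rho}$ up to logarithms. Jin, Ke and Luo~\cite{JKL} and Ke and Wang~\cite{KW} treat the degree-corrected model. Specialized to MMSB, the rate of~\cite{KW} is $\sqrt{Kn\rho\log n}/\lambda_K$ in the $\ell_1$ loss, under regularity conditions on the spectrum. Lower bounds which match up to logarithms are proved in~\cite{JK,KW}. Noskov and Panov~\cite{NP} estimate $\B$ at a faster rate in dense graphs with many pure nodes, and leave the dependence on $K$ open. The moment methods of~\cite{AGHK,HS} rely on Dirichlet memberships.

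These guarantees are governed by the weakest direction of $\B$, and they are void once $\lambda_K$ falls below the noise level. For a large $K$ this is a serious restriction. Two identical communities among a thousand are enough to make $\lambda_K=0$, and simple patterns, such as communities arranged in a ring, have singular values at all scales. The Frobenius error is an average over the communities, so one may hope that it is governed by an average over the spectrum.

We show that this is so, and we identify the average. Our estimator is called \emph{truncated spectral overlapping clustering} (TSOC), and the results are as follows:
\begin{enumerate}
\item TSOC runs in polynomial time and satisfies an error bound for every matrix $\B$, singular or not. The bound requires only a well-conditioned $\Th$ with one pure node per community.
\item The bound is minimax optimal up to a constant for every spectrum, separately for $\Th$ and for $\B$, in the range stated in the abstract. In particular, its logarithm cannot be removed.
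\item In the setting of~\cite{PSU} the rate is $\sqrt{K\log n/(n\rho)}$ once $n\rho\ge CK^{3/2}\log n$. This gains a factor $\sqrt{K/\rho}$ over~\eqref{eq:spoc}, and a factor $K$ over the Frobenius bound which follows from~\cite{MSC}.
\end{enumerate}
To our knowledge, this is the first minimax rate for MMSB which depends on the whole spectrum.

Section~\ref{sec:model} sets up the model and shows how much of it remains identifiable when $\B$ is singular. Section~\ref{sec:algo} describes the algorithm, and Section~\ref{sec:main} states the upper and lower bounds. Section~\ref{sec:examples} gives examples and Section~\ref{sec:concl} concludes. The analysis follows the references, in Sections~\ref{sec:analysis}--\ref{sec:proofs}.

\section{Mixed membership stochastic block model (MMSB)}
\label{sec:model}

\subsection{The model}
Let $2\le K\le n$. The rows $\tv_i$ of $\Th\in[0,1]^{n\times K}$ are probability vectors, the matrix $\B\in[0,1]^{K\times K}$ is symmetric and non-zero, and
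\[
\Pm=\Th\B\Th^\T .
\]
We observe a symmetric matrix $\A$ with zero diagonal and independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i<j$. Its rows are denoted by $\av_i$.

We write $\sigma_k(\cdot)$ for the $k$-th largest singular value, $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{2,\infty}$ for the largest norm of a row. The vectors $\ev_i$ form the standard basis. Put
\[
N=\frac nK,\quad \ell=\log n,\quad \lambda_k=\sigma_k(\Pm),\quad
d_i=\sum_jP_{ij},\quad \bar d=\frac1n\sum_id_i,\quad D=\max\{\ell,\max_id_i\}.
\]

\begin{condition}
\label{cond}
For every $k\le K$ there is a pure node $i_k$, that is, $\tv_{i_k}=\ev_k^\T$. Moreover, $\sigma_1(\Th)\le\kappa\,\sigma_K(\Th)$.
\end{condition}

We treat $\Th$ as fixed. In~\cite{PSU} its rows are drawn from a law with atoms at the pure vectors. Our upper bounds then apply conditionally on $\Th$, on the event that Condition~\ref{cond} holds.

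The letters $c,C$ denote positive constants which depend only on $\kappa$ and on a confidence exponent $r>0$. They never depend on $n$, $K$ or $\B$.

Since $\|\Th\one\|^2=n$ and $\|\Th\|_F^2\le n$, we have $\sigma_K(\Th)\le\sqrt N\le\sigma_1(\Th)$. Condition~\ref{cond} therefore gives, for all $k\le K$,
\begin{equation}
\label{eq:basic}
\frac{\sqrt N}{\kappa}\le\sigma_k(\Th)\le\kappa\sqrt N,\qquad
\sum_i\theta_{ik}\ge\sum_i\theta_{ik}^2\ge\frac N{\kappa^2},\qquad
\frac{N\sigma_k(\B)}{\kappa^2}\le\lambda_k\le\kappa^2N\sigma_k(\B).
\end{equation}

\subsection{Identifiability}
Pure nodes and a full-rank $\B$ make the model identifiable~\cite{PSU}, whereas for a singular $\B$ identifiability usually fails~\cite{MSC}. The next theorem shows that the ambiguity is at most proportional to the missing rank.

\begin{theorem}
\label{thm:ident}
Let $\Th$ and $\Th'$ satisfy Condition~\ref{cond}, and suppose that the matrix $\Th\B\Th^\T=\Th'\B'\Th'^\T$ has rank $p$. Then, for some permutation matrix $\Pi$,
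\[
\frac{\|\Th'-\Th\Pi^\T\|_F^2}{\|\Th\|_F^2}\le C\,\frac{K-p}{K}.
\]
\end{theorem}

\section{Algorithm}
\label{sec:algo}

Algorithm~\ref{alg} lists the steps of TSOC. It uses
\[
\gamma=2\kappa,\qquad \Lambda=3\gamma^2,\qquad a=\frac1{14\gamma},\qquad
\hat D=\max\Bigl\{\ell,\max_i\sum_jA_{ij}\Bigr\},\qquad \tau=C_1\sqrt{\hat D\ell}.
\]
The constant $C_1$, and $C_2,C_3$ below, depend only on $\kappa$ and $r$. They are fixed in Section~\ref{sec:embedding}.

\begin{algorithm}[ht]
\caption{TSOC}
\label{alg}
\begin{algorithmic}[1]
\Require Adjacency matrix $\A$, number of communities $K$, constants $\kappa$ and $r$.
\Ensure Estimates $\hTh$ and $\hB$.
\State Let the diagonal matrix $\hL$ hold the $p$ eigenvalues of $\A$ of modulus at least $16\tau$, and let $\hU\in\RR^{n\times p}$ hold their orthonormal eigenvectors. If $p=0$ or $p>K$, return uniform memberships and $\hB=0$.
\State Compute the rows $\yv_i$ of $\Y\in\RR^{n\times p}$ by~\eqref{eq:y} and the radii $\beta_i,\bar\beta_i$ by~\eqref{eq:radii}.
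\State Compute the scores $s_i$ by~\eqref{eq:score}. Scan the nodes with $s_i\le a$ in order of increasing score, and accept $\yv_i$ if it is farther than $2a$ from every point accepted so far. Accept at most $K$ points.
\State Stack the accepted points, padded with zero rows, into $\tilde\F\in\RR^{K\times p}$. Move each of its $p$ singular values to the nearest point of $[1/\gamma,\gamma]$ and call the result $\hF$.
\State Obtain $\hTh$ by projecting every row of $\Y(\hF^\T\hF)^{-1}\hF^\T$ onto the probability simplex.
\State $\hB=N^{-1}\hF\hL\hF^\T$.
\end{algorithmic}
\end{algorithm}

The work consists of $n+1$ eigendecompositions, $n$ second-order cone programs and elementary linear algebra. No information on $\B$ is required.

\subsection{Adjacency matrix decomposition}
For a symmetric matrix $\M$ with orthonormal eigenvectors $\uv_j$ and eigenvalues $x_j$, and for $t>0$, define
\[
\Q_t(\M)=\sum_{|x_j|\ge t}\uv_j\uv_j^\T,\qquad \M_t^+=\sum_{|x_j|\ge t}x_j^{-1}\uv_j\uv_j^\T .
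\]
Let $\M^{(i)}$ be $\M$ with its $i$-th row and column set to zero.

Step 1 discards the eigenvalues near the noise level, as in~\cite{Chatterjee}. The usual embedding of node $i$ would be $\ev_i^\T\hU=\av_i\hU\hL^{-1}$. It is biased in the weak directions, because $\hU$ depends on $\av_i$. We remove the bias by inserting a projection computed without node $i$:
\begin{equation}
\label{eq:y}
\yv_i=\sqrt N\,\av_i\,\Q_{8\tau}(\A^{(i)})\,\hU\hL^{-1}.
\end{equation}
This is related to the out-of-sample embedding of~\cite{Levin} and to the leave-one-out analysis of~\cite{AFWZ}. Using different thresholds for $\A$ and $\A^{(i)}$ allows us to do without any spectral gap.

The accuracy of $\yv_i$ varies greatly from node to node, and we estimate it by
\begin{equation}
\label{eq:radii}
\begin{gathered}
g_i(t)^2=N\ell\sum_jA_{ij}\bigl\|\ev_j^\T(\A^{(i)})_t^+\bigr\|^2+\frac{\ell}{\hat D}+\frac1N,\\
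\beta_i=C_2\,g_i(8\tau),\qquad \bar\beta_i=C_3\,g_i(2\tau).
\end{gathered}
\end{equation}
The radius $\beta_i$ bounds the noise of node $i$. The radius $\bar\beta_i$ also bounds the average radius of the pure nodes of which node $i$ is a mixture.

\subsection{Separable noisy matrix factorization}
The points $\yv_i$ are noisy versions of $\tv_i\F$ for some $\F\in\RR^{K\times p}$. The standard guarantees for successive projections~\cite{GV} do not suffice here. They require $K$ linearly independent vertices, while we may have $p<K$, and they depend on the noisiest point. We use instead the score
\begin{equation}
\label{eq:score}
s_i=5\Lambda\bar\beta_i+\max_{\alpha}\Bigl\{\sum_j\alpha_j\|\yv_j-\yv_i\|
-\Lambda\Bigl\|\sum_j\alpha_j\yv_j-\yv_i\Bigr\|-2\Lambda\sum_j\alpha_j\beta_j\Bigr\},
\end{equation}
where $\alpha$ ranges over the probability vectors in $\RR^n$. The objective is concave in $\alpha$. The score is large when $\yv_i$ is noisy, or when it is an average of distant and reliable points. Recognizing a vertex as a point which is not a mixture of distant points is the ``robust loner'' idea of Arora, Ge, Kannan and Moitra~\cite{AGKM}. The score~\eqref{eq:score} adapts it to unequal noise levels.

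\subsection{Post-processing}
Some vertices may be missed in step 3. The clipping in step 4 keeps $\hF$ well conditioned, so that a few missed vertices cannot spoil the whole estimate. Steps 5 and 6 are the reconstruction formulas of SPOC~\cite{PSU}, written for a rectangular $\hF$ and followed by a projection of the memberships. The entries of $\hB$ may also be truncated to $[0,1]$ without increasing the error.

\section{Provable guarantees for TSOC}
\label{sec:main}

Our main result holds for every matrix $\B$.

\begin{theorem}
\label{thm:main}
Let Condition~\ref{cond} hold, and put
\begin{equation}
\label{eq:eps}
\eps^2=\frac1K\sum_{k=1}^K\min\Bigl\{1,\frac{D\log n}{\lambda_k^2}\Bigr\},
\end{equation}
where a term with $\lambda_k=0$ equals $1$. With probability at least $1-n^{-r}$ there is a permutation matrix $\Pi$ such that the output of TSOC satisfies
\begin{equation}
\label{eq:main}
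\frac{\|\hTh-\Th\Pi^\T\|_F}{\|\Th\|_F}\le C\eps
\qquad\text{and}\qquad
\frac{\|\hB-\Pi\B\Pi^\T\|_F}{\sqrt K\,\|\B\|}\le C\eps .
\end{equation}
If $\lambda_K^2\ge C'D\log n$, then~\eqref{eq:main} also holds with $\eps^2=\bar d\log n/\lambda_K^2$. The constants $C$ and $C'$ depend only on $\kappa$ and $r$.
\end{theorem}

When $\B$ is well conditioned, $\sqrt K\|\B\|$ and $\|\B\|_F$ are of the same order. We obtain the following improvement of~\eqref{eq:spoc}.

\begin{corollary}
\label{cor:psu}
Let Condition~\ref{cond} hold, and let $\B$ have condition number $\kappa_\B$ and largest entry $\rho$. If $n\rho\ge C'\kappa_\B^2K^{3/2}\log n$, then with probability at least $1-n^{-r}$, for some permutation matrix $\Pi$,
\[
\frac{\|\hTh-\Th\Pi^\T\|_F}{\|\Th\|_F}\le C\kappa_\B\sqrt{\frac{K\log n}{n\rho}},
\qquad
\frac{\|\hB-\Pi\B\Pi^\T\|_F}{\|\B\|_F}\le C\kappa_\B^2\sqrt{\frac{K\log n}{n\rho}}.
\]
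\end{corollary}

The bound~\eqref{eq:spoc} is small only if $n\rho^2\gg K^2\log n$, so the corollary covers all of its useful range.

We turn to optimality. Given $D_*>0$ and $\mu_1\ge\dots\ge\mu_K\ge0$, let $\mathcal M$ be the set of pairs $(\Th,\B)$ which satisfy Condition~\ref{cond} with $\kappa=2$, have $\max_id_i\le D_*$, and have $\lambda_k\ge\mu_k$ for all $k$.

\begin{theorem}
\label{thm:lower}
There are absolute constants $c_0,c,N_0>0$ with the following property. Let $K\ge3$, $n/K\ge N_0$, $D_*\le n/K$ and $\mu_1\le c_0D_*$, and put
\[
\eps_*^2=\frac1K\sum_{k=1}^K\min\Bigl\{1,\frac{D_*\log(n/K)}{\mu_k^2}\Bigr\}.
\]
Then all estimators $\hTh$ and $\hB$ satisfy
\[
\sup_{\mathcal M}\PP\Bigl(\min_\Pi\frac{\|\hTh-\Th\Pi^\T\|_F}{\|\Th\|_F}\ge c\eps_*\Bigr)\ge\frac18,
\qquad
\sup_{\mathcal M}\PP\Bigl(\min_\Pi\frac{\|\hB-\Pi\B\Pi^\T\|_F}{\sqrt K\|\B\|}\ge c\eps_*\Bigr)\ge\frac18 .
\]
\end{theorem}

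Since $\lambda_1\le\max_id_i$ always holds, the requirement $\mu_1\le c_0D_*$ restricts the spectrum only by a constant factor. If in addition $D_*\ge\log n$ and $K\le n^{1-c'}$ for a fixed $c'>0$, then Theorems~\ref{thm:main} and~\ref{thm:lower} match, and $\eps_*$ is the minimax rate over $\mathcal M$ for each of the two parameters. For $D_*=N\rho$ and $\mu_k\equiv c_0D_*$, the matrices $\B$ used in the proof have a bounded condition number and largest entry of order $\rho$. Hence Corollary~\ref{cor:psu} is also sharp in $n$, $K$ and $\rho$ for $3\le K\le n^{1-c'}$.

\begin{remark}
Unlike SPOC, TSOC takes a bound on the condition number of $\Th$ as an input, and it is slower. Our loss is an average over the nodes, whereas~\cite{MSC,KW} control every row, which is impossible for a general singular $\B$. The lower bound allows a community to have a single pure node, so it does not conflict with the faster rates of~\cite{NP}.
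\end{remark}

\section{Examples}
\label{sec:examples}

In this section Condition~\ref{cond} holds, the column sums of $\Th$ are at most $CN$, and $N\rho\ge\log n$.

\paragraph{A few degenerate directions.}
Let the row sums of $\B$ be at most $C\rho$, and let all but $m$ of its singular values be at least $c\rho$. Then
\[
\eps^2\le \frac mK+C\,\frac{K\log n}{n\rho}.
\]
Consistent estimation is thus possible with $m=o(K)$, even if the model is not identifiable.

\paragraph{A ring of communities.}
Let $B_{kl}=\rho$ if $k-l\in\{-1,0,1\}$ modulo $K$, and $B_{kl}=0$ otherwise. The eigenvalues of $\B$ are $\rho(1+2\cos(2\pi k/K))$. Hence $\lambda_K\le CN\rho/K$, and $\lambda_K=0$ when $3$ divides $K$. A bound of the form $\sqrt{Kn\rho}/\lambda_K$ requires at least $n\rho\gg K^5$. On the other hand, at most $C(1+Kt)$ eigenvalues have modulus below $t\rho$, and summation over dyadic $t$ gives
\[
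\eps^2\le C\Bigl(\frac1K+\sqrt{\frac{K\log n}{n\rho}}\Bigr).
\]
So TSOC is consistent as soon as $K\to\infty$ and $n\rho\gg K\log n$.

\paragraph{Uniform background.}
For $\B=\rho\bigl(t\I+(1-t)\one\one^\T\bigr)$ with $0<t\le1$ we get $\eps\le CKt^{-1}\sqrt{\log n/(n\rho)}$. By the Cauchy--Schwarz inequality, the average $\ell_1$ error of the rows is at most $C\sqrt K\eps$. This recovers the rate of~\cite{KW} for this model.

\section{Conclusions}
\label{sec:concl}

The minimax Frobenius error in MMSB is determined by an average over the spectrum. Each direction contributes its own noise-to-signal ratio, capped at one, and a polynomial-time estimator attains this rate without knowing the spectrum.

We have not determined the dependence on the condition number of $\Th$, the exact logarithm for $K=n^{1-o(1)}$, or the minimax rate for degrees above $n/K$. The results are theoretical, and the constants of TSOC have not been tuned for practical use.

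\begin{thebibliography}{99}\small
\bibitem{AFWZ} E.~Abbe, J.~Fan, K.~Wang, Y.~Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.} 48, 2020.
\bibitem{Airoldi} E.~Airoldi, D.~Blei, S.~Fienberg, E.~Xing. Mixed membership stochastic blockmodels. \emph{J. Mach. Learn. Res.} 9, 2008.
\bibitem{AGHK} A.~Anandkumar, R.~Ge, D.~Hsu, S.~Kakade. A tensor approach to learning mixed membership community models. \emph{J. Mach. Learn. Res.} 15, 2014.
\bibitem{AGKM} S.~Arora, R.~Ge, R.~Kannan, A.~Moitra. Computing a nonnegative matrix factorization -- provably. \emph{STOC}, 2012.
\bibitem{Chatterjee} S.~Chatterjee. Matrix estimation by universal singular value thresholding. \emph{Ann. Statist.} 43, 2015.
\bibitem{EKYY} L.~Erd\H{o}s, A.~Knowles, H.-T.~Yau, J.~Yin. Spectral statistics of Erd\H{o}s--R\'enyi graphs I: Local semicircle law. \emph{Ann. Probab.} 41, 2013.
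\bibitem{GV} N.~Gillis, S.~Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 36, 2014.
\bibitem{GW} O.~Goldreich, A.~Wigderson. Robustly self-ordered graphs: constructions and applications to property testing. \emph{TheoretiCS} 1, 2022.
\bibitem{HS} S.~Hopkins, D.~Steurer. Bayesian estimation from few samples: community detection and related problems. arXiv:1710.00264.
\bibitem{IS} Yu.~Ingster, I.~Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{JK} J.~Jin, Z.~T.~Ke. A sharp lower bound for mixed-membership estimation. arXiv:1709.05603.
\bibitem{JKL} J.~Jin, Z.~T.~Ke, S.~Luo. Mixed membership estimation for social networks. arXiv:1708.07852.
\bibitem{KW} Z.~T.~Ke, J.~Wang. Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087.
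\bibitem{Levin} K.~Levin, F.~Roosta, M.~Mahoney, C.~Priebe. Out-of-sample extension of graph adjacency spectral embedding. \emph{ICML}, 2018.
\bibitem{MSC} X.~Mao, P.~Sarkar, D.~Chakrabarti. Estimating mixed memberships with sharp eigenvector deviations. \emph{J. Amer. Statist. Assoc.} 116, 2021.
\bibitem{NP} F.~Noskov, M.~Panov. Optimal noise reduction in dense mixed-membership stochastic block models under diverging spiked eigenvalues condition. arXiv:2307.14530.
\bibitem{PSU} M.~Panov, K.~Slavnov, R.~Ushakov. Consistent estimation of mixed memberships with successive projections. arXiv:1707.01350.
\bibitem{Pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
\bibitem{Tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{Tsybakov} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
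\end{thebibliography}

\newpage

\section{Consistency analysis}
\label{sec:analysis}

\subsection{Concentration of spectral embedding}
\label{sec:embedding}
Let $\E=\A-\Pm$. Let the columns of $\U\in\RR^{n\times K}$ be orthonormal eigenvectors of $\Pm$ which span the column space of $\Th$. Some of their eigenvalues may vanish. We have $\|\ev_i^\T\U\|^2=\tv_i(\Th^\T\Th)^{-1}\tv_i^\T$ and $\Pm=\U\U^\T\Pm$. Hence, by~\eqref{eq:basic}, for every matrix $\X$,
\begin{equation}
\label{eq:incoh}
\|\U\|_{2,\infty}\le\frac{\kappa}{\sqrt N},\qquad
\|\ev_i^\T\Pm\X\|\le\frac{\kappa}{\sqrt N}\|\Pm\X\|.
\end{equation}
The next lemma contains all the probability in the upper bound.

\begin{lemma}
\label{lem:event}
There is $C_0\ge1$, depending only on $r$, such that for any choice of $C_1$ the following holds on an event $\mathcal E$ of probability at least $1-n^{-r}$. Put $\eta=C_0\sqrt{D\ell}$. Then
\[
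\|\E\|\le\eta,\qquad \max_i\|\av_i\|\le\eta,\qquad D/C_0\le\hat D\le C_0D .
\]
Moreover, let $i\le n$ and let $\W$ be one of the matrices $(\A^{(i)})^+_{2\tau}$, $(\A^{(i)})^+_{8\tau}$ or $(\E^{(i)})^s\U$ with $0\le s\le n$. With $w_j=\|\ev_j^\T\W\|^2$,
\begin{gather}
\|\ev_i^\T\E\W\|^2\le\frac{C_0^2}2\Bigl(\ell\sum_jP_{ij}w_j+\ell^2\max_jw_j\Bigr)\le\eta^2\|\W\|_{2,\infty}^2,
\label{eq:rowa}\\
\Bigl|\sum_j(A_{ij}-P_{ij})w_j\Bigr|\le\frac12\sum_jP_{ij}w_j+C_0\,\ell\max_jw_j .
\label{eq:rowb}
\end{gather}
\end{lemma}

We fix $C_1=12C_0^{3/2}$. On $\mathcal E$ we then have
\begin{equation}
\label{eq:tau}
12\eta\le\tau\le C\sqrt{D\ell},\qquad \|\A-\A^{(i)}\|=\|\av_i\|\le\eta,\qquad \|\E^{(i)}\|\le\eta .
\end{equation}
Define
\[
\F=\sqrt N\,\B\Th^\T\hU\hL^{-1},\qquad
\nu=\#\{k\le K:\lambda_k<32\tau\},\qquad
\bar v=\frac\ell K\sum_jd_j\|\ev_j^\T\A_\tau^+\|^2+\frac\ell D+\frac1N .
\]
Weyl's inequality gives $0\le K-p\le\nu$ on $\mathcal E$.

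\begin{lemma}
\label{lem:embed}
The constants $C_2,C_3$ can be chosen so that the following holds on $\mathcal E$ whenever $N\ge2\kappa^2$ and $p\ge1$. All $p$ singular values of $\F$ lie in $[1/\gamma,\gamma]$. For every $i$,
\begin{equation}
\label{eq:valid}
\|\yv_i-\tv_i\F\|\le\beta_i\le\bar\beta_i,\qquad \sum_k\theta_{ik}\beta_{i_k}\le\bar\beta_i .
\end{equation}
Finally, $\sum_i\bar\beta_i^2\le Cn\bar v$ and $\sum_k\bar\beta_{i_k}^2\le CK\bar v$.
\end{lemma}

\subsection{Noisy separable matrix factorization}
The following statement is deterministic. Its bound on the vertices involves only the missing rank and the radii of the pure nodes.

\begin{theorem}
\label{thm:nmf}
Let Condition~\ref{cond} hold and let $1\le p\le K$. Let $\F\in\RR^{K\times p}$ be any matrix whose $p$ singular values lie in $[1/\gamma,\gamma]$, and let $\yv_i,\beta_i,\bar\beta_i$ be any points and radii which satisfy~\eqref{eq:valid}. Then steps 3--5 of Algorithm~\ref{alg} give, for some permutation matrix $\Pi$,
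\[
\|\hF-\Pi\F\|_F^2\le C\Bigl(K-p+\sum_k\bar\beta_{i_k}^2\Bigr),\qquad
\|\hTh-\Th\Pi^\T\|_F^2\le CN\Bigl(K-p+\sum_k\bar\beta_{i_k}^2\Bigr)+C\sum_i\beta_i^2 .
\]
\end{theorem}

\subsection{Consistency of parameter estimates}
Lemma~\ref{lem:embed} and Theorem~\ref{thm:nmf} control $\hTh$ and $\hF$. For $\hB$ we also need the error which step 6 would make with exact vertices.

\begin{lemma}
\label{lem:B}
On $\mathcal E$, if $p\ge1$, then
\[
\|N^{-1}\F\hL\F^\T-\B\|_F\le\frac CN\Bigl(\tau\sqrt\nu+\sqrt{K\ell(\bar d+\ell)}\Bigr).
\]
\end{lemma}

\section{Tools}
\label{sec:tools}

We use Weyl's inequality $|\sigma_k(\X)-\sigma_k(\X')|\le\|\X-\X'\|$, Mirsky's inequality $\sum_k(\sigma_k(\X)-\sigma_k(\X'))^2\le\|\X-\X'\|_F^2$, and the following three statements.

\begin{lemma}[Bernstein inequalities~\cite{Pinelis,Tropp}]
\label{lem:bern}
Let $X_j$ be independent and centered with $\|X_j\|\le R$, and let $t>0$. The bound $\|\sum_jX_j\|\le\sqrt{2vt}+Rt$ holds
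\begin{enumerate}
\item with probability at least $1-2e^{-t}$, if the $X_j$ are Euclidean vectors and $\sum_j\EE\|X_j\|^2\le v$;
\item with probability at least $1-2ne^{-t}$, if they are symmetric $n\times n$ matrices and $\|\sum_j\EE X_j^2\|\le v$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Robustly self-ordered graphs~\cite{GW}]
\label{lem:gw}
There are absolute constants $\Delta,q_0\ge1$ and $c_G>0$ such that for every $q\ge q_0$ there is a graph $G$ on $q$ vertices, with degrees at most $\Delta$, which has the following property. If a permutation moves $m$ vertices, then $G$ and its image differ on at least $c_Gm$ pairs of vertices.
\end{lemma}

The last tool is a form of the Davis--Kahan argument in which the distance between two thresholds plays the role of the spectral gap.

\begin{lemma}
\label{lem:dk}
Let $\M,\M'$ be symmetric with $\|\M-\M'\|\le t$. Put $\Z=(\I-\Q_t(\M))(\M')^+_{2t}$. Then
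\[
(\M')_{2t}^+=\M_t^+\,\M(\M')^+_{2t}+\Z,\qquad
\|\M(\M')^+_{2t}\|\le2,\qquad
\|\Z\|_F\le\frac1t\|(\M-\M')(\M')^+_{2t}\|_F .
\]
\end{lemma}
\begin{proof}
The identity follows from $\Q_t(\M)=\M_t^+\M$. The second claim follows from $\M(\M')_{2t}^+=\Q_{2t}(\M')+(\M-\M')(\M')^+_{2t}$. Let $\uv$ be a unit eigenvector of $\M'$ with eigenvalue $x$, where $|x|\ge2t$. On the range of $\I-\Q_t(\M)$ the eigenvalues of $\M-x\I$ have modulus at least $t$. Therefore
\[
t\,\|(\I-\Q_t(\M))\uv\|\le\|(\M-x\I)\uv\|=\|(\M-\M')\uv\|.
\]
Divide by $|x|$, square, and sum over these eigenvectors.
\end{proof}

\section{Proofs}
\label{sec:proofs}

The proofs of Lemmas~\ref{lem:event}--\ref{lem:B} and of Theorem~\ref{thm:nmf} do not use Theorems~\ref{thm:ident}--\ref{thm:lower}.

\subsection{Proof of Theorem~\ref{thm:ident}}
By~\eqref{eq:basic} we have $\|\Th\|_F^2\ge n/\kappa^2$, which settles the case $p=0$. Otherwise let $\Y\in\RR^{n\times p}$ be $\sqrt N$ times an orthonormal basis of the range of $\Pm$. Then $\Y=\Th\F=\Th'\F'$ for some $\F$ and $\F'$, whose singular values lie in $[1/\kappa,\kappa]$ by~\eqref{eq:basic}. Run steps 3--5 on $\Y$ with zero radii. By Theorem~\ref{thm:nmf}, the output is within squared distance $CN(K-p)$ of both $\Th$ and $\Th'$, up to permutations. The triangle inequality completes the proof. \qed

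\subsection{Proof of Lemma~\ref{lem:event}}
Take $t=(r+10)\ell$. The matrix $\A-\EE\A$ is the sum over $i<j$ of $E_{ij}(\ev_i\ev_j^\T+\ev_j\ev_i^\T)$, and $\|\EE\A-\Pm\|\le1$. Lemma~\ref{lem:bern} with $R=1$ and $v=D$ bounds $\|\E\|$, because $\ell\le D$.

Let $\W$ be any function of $\A^{(i)}$, so that it is independent of $\av_i$. Write $S=\sum_jP_{ij}w_j$ and $w=\max_jw_j$. Apply Lemma~\ref{lem:bern} conditionally on $\A^{(i)}$ to the terms with $j\ne i$, and use $|E_{ii}|\le1$ for the remaining term. With probability at least $1-4e^{-t}$,
\[
\|\ev_i^\T\E\W\|\le\sqrt{2tS}+(t+1)\sqrt w,\qquad
\Bigl|\sum_jE_{ij}w_j\Bigr|\le\sqrt{2twS}+(t+1)w\le\frac S2+(2t+1)w .
\]
These inequalities give~\eqref{eq:rowa} and~\eqref{eq:rowb}. For $\W=\one$ the second one compares the degree $\|\av_i\|^2$ with $d_i$, which gives the claims on $\hat D$ and $\|\av_i\|$.

The threshold $\tau$ is random, but it takes values in a deterministic set of size at most $n$. We apply the inequalities for each of these values. In total they are used at most $n(3n+2)$ times, and $(2n+4n(3n+2))e^{-t}\le n^{-r}$. \qed

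\subsection{Proof of Lemma~\ref{lem:embed}}
We have $\Th\F=\sqrt N\,\Pm\hU\hL^{-1}=\sqrt N(\hU-\E\hU\hL^{-1})$ and $\|\E\hU\hL^{-1}\|\le1/2$. Together with~\eqref{eq:basic}, this proves the claim on the singular values of $\F$. The rest takes five steps.

\paragraph{Step 1: powers of the noise.}
We claim that for all $s\ge0$ and all $i$,
\begin{equation}
\label{eq:powers}
\max\bigl\{\|\E^s\U\|_{2,\infty},\ \|(\E^{(i)})^s\U\|_{2,\infty}\bigr\}\le3(6\eta)^s\frac{\kappa}{\sqrt N}.
\end{equation}
For $s>n$ this follows from $\|\E\|,\|\E^{(i)}\|\le\eta$ and $6^s\ge\sqrt N$. For $s\le n$ put $b_s=\|\E^s\U\|_{2,\infty}$ and $m_s=\sum_{h=0}^s\eta^{s-h}b_h$. We can write $\E-\E^{(i)}=\ev_i\ev_i^\T\E+\mathbf z\ev_i^\T$ with $\|\mathbf z\|\le\eta$. Hence $\|(\E-\E^{(i)})\E^h\U\|_F\le b_{h+1}+\eta b_h$, and telescoping gives
\[
\|\E^s\U-(\E^{(i)})^s\U\|_F
=\Bigl\|\sum_{h=0}^{s-1}(\E^{(i)})^{s-1-h}(\E-\E^{(i)})\E^h\U\Bigr\|_F\le2m_s .
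\]
In particular $\|(\E^{(i)})^s\U\|_{2,\infty}\le3m_s$. By~\eqref{eq:rowa},
\[
\|\ev_i^\T\E^{s+1}\U\|\le\|\ev_i^\T\E(\E^{(i)})^s\U\|+2\eta m_s\le5\eta m_s .
\]
Thus $m_{s+1}=\eta m_s+b_{s+1}\le6\eta m_s$. Since $m_0\le\kappa/\sqrt N$, the claim follows.

\paragraph{Step 2: delocalization.}
We expand the eigenvectors in a Neumann series, as in~\cite{EKYY,MSC}. Let $(\M,\E',\U')$ be either $(\A,\E,\U)$ or $(\A^{(i)},\E^{(i)},(\I-\ev_i\ev_i^\T)\U)$. In both cases the range of $\M-\E'$ lies in the range of $\U'$, and $\sigma_K(\U')^2\ge1-\kappa^2/N\ge1/2$. Also $(\E')^s\U'=(\E')^s\U$ for $s\ge1$, so the bound~\eqref{eq:powers} holds for $(\E')^s\U'$.

Let the diagonal matrix $\X$ hold the eigenvalues of $\M$ of modulus at least $\tau$, and let $\V$ hold their eigenvectors. The matrix $\V-\E'\V\X^{-1}=(\M-\E')\V\X^{-1}$ has norm at most $2$, so it equals $\U'\Tm$ for some $\Tm$ with $\|\Tm\|\le4$. Iterating $\V=\U'\Tm+\E'\V\X^{-1}$ gives $\V=\sum_{s\ge0}(\E')^s\U'\Tm\X^{-s}$. By~\eqref{eq:powers} and $\tau\ge12\eta$ we get $\|\V\|_{2,\infty}\le24\kappa/\sqrt N$. Consequently, for $\M\in\{\A,\A^{(i)}\}$ and $t\ge\tau$,
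\begin{equation}
\label{eq:deloc}
\|\Q_t(\M)\|_{2,\infty}\le\frac{C}{\sqrt N},\qquad
\|\M_t^+\|_{2,\infty}\le\frac{C\|\M_t^+\|}{\sqrt N}\le\frac{C}{\tau\sqrt N}.
\end{equation}
Define the variance proxy
\[
v_i(\M,t)=N\ell\sum_jP_{ij}\|\ev_j^\T\M_t^+\|^2+\frac\ell D+\frac1N .
\]
By~\eqref{eq:deloc}, $N\ell^2\|\M_t^+\|_{2,\infty}^2\le C\ell/D$. So~\eqref{eq:rowa} and~\eqref{eq:rowb} give, for $t\in\{2\tau,8\tau\}$,
\begin{equation}
\label{eq:proxy}
N\|\ev_i^\T\E(\A^{(i)})_t^+\|^2\le Cv_i(\A^{(i)},t),\qquad
c\,v_i(\A^{(i)},t)\le g_i(t)^2\le Cv_i(\A^{(i)},t).
\end{equation}

\paragraph{Step 3: removing a node.}
We apply Lemma~\ref{lem:dk} in the following cases:
\[
(\M,\M')=(\A^{(i)},\A),\ \ t\in\{2\tau,8\tau\};\qquad
(\M,\M')=(\A,\A^{(i)}),\ \ t\in\{\tau,4\tau\}.
\]
Note that $\A-\A^{(i)}=\ev_i\av_i+\av_i^\T\ev_i^\T$. In the first case, \eqref{eq:deloc} gives
\[
\|(\A-\A^{(i)})\A_{2t}^+\|_F\le\|\ev_i^\T\Q_{2t}(\A)\|+\eta\|\ev_i^\T\A^+_{2t}\|\le\frac C{\sqrt N}.
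\]
In the second case put $\W=(\A^{(i)})^+_{2t}$. Then $\ev_i^\T\W=0$, and $\|\Pm\W\|\le2$ because $\|\Pm-\A^{(i)}\|\le2\eta$. By~\eqref{eq:incoh}, \eqref{eq:rowa} and~\eqref{eq:deloc},
\[
\|(\A-\A^{(i)})\W\|_F=\|\av_i\W\|\le\|\ev_i^\T\Pm\W\|+\|\ev_i^\T\E\W\|\le\frac C{\sqrt N}.
\]
In both cases, therefore, the remainder in Lemma~\ref{lem:dk} satisfies
\begin{equation}
\label{eq:Z}
\|\Z\|_F\le\frac{C}{\tau\sqrt N}.
\end{equation}
The lemma also gives $\|\ev_j^\T(\M')^+_{2t}\|\le2\|\ev_j^\T\M_t^+\|+\|\ev_j^\T\Z\|$. As $P_{ij}\le1$ and $N\ell\|\Z\|_F^2\le C/D$, we obtain $v_i(\M',2t)\le Cv_i(\M,t)$. In particular,
\begin{equation}
\label{eq:chain}
\begin{gathered}
v_i(\A^{(i)},8\tau)\le Cv_i(\A,4\tau),\qquad
v_i(\A,4\tau)\le Cv_i(\A^{(i)},2\tau),\\
v_i(\A^{(i)},2\tau)\le Cv_i(\A,\tau).
\end{gathered}
\end{equation}

\paragraph{Step 4: the radii $\beta_i$.}
Write $\Q=\Q_{8\tau}(\A^{(i)})$ and $\Z=(\I-\Q)\A^+_{16\tau}$. Since $\tv_i\F=\sqrt N\ev_i^\T\Pm\hU\hL^{-1}$ and $\hU\hL^{-1}\hU^\T=\A^+_{16\tau}$,
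\[
(\yv_i-\tv_i\F)\hU^\T=\sqrt N\,\ev_i^\T\E(\A^{(i)})^+_{8\tau}\,\A^{(i)}\A_{16\tau}^+-\sqrt N\,\ev_i^\T\Pm(\I-\Q)\Z .
\]
The first term has norm at most $Cg_i(8\tau)$, by~\eqref{eq:proxy} and Lemma~\ref{lem:dk}. We have $\|\Pm(\I-\Q)\|\le8\tau+2\eta$. So, by~\eqref{eq:incoh} and~\eqref{eq:Z}, the second term has norm at most $C/\sqrt N\le Cg_i(8\tau)$. Multiplication by $\hU^\T$ preserves the norm of a row vector. Hence $\|\yv_i-\tv_i\F\|\le\beta_i$ for a large enough $C_2$, which we now fix.

\paragraph{Step 5: the radii $\bar\beta_i$.}
The weights $\|\ev_j^\T\A_t^+\|^2$ do not depend on $i$, and $P_{ij}=\sum_k\theta_{ik}P_{i_kj}$. Therefore
\begin{equation}
\label{eq:linear}
v_i(\A,t)=\sum_k\theta_{ik}\,v_{i_k}(\A,t).
\end{equation}
By Jensen's inequality, \eqref{eq:proxy}, \eqref{eq:chain} and~\eqref{eq:linear},
\[
\Bigl(\sum_k\theta_{ik}\beta_{i_k}\Bigr)^2\le C\sum_k\theta_{ik}v_{i_k}(\A,4\tau)=Cv_i(\A,4\tau)\le C'g_i(2\tau)^2 .
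\]
Also $g_i(8\tau)\le g_i(2\tau)$. This proves~\eqref{eq:valid} for a large enough $C_3\ge C_2$, which we fix.

Next, \eqref{eq:proxy} and~\eqref{eq:chain} give $\bar\beta_i^2\le Cv_i(\A,\tau)$, and $\sum_iv_i(\A,\tau)=n\bar v$ by definition. Finally, summing~\eqref{eq:linear} over $i$ and using~\eqref{eq:basic} gives $\sum_kv_{i_k}(\A,\tau)\le\kappa^2K\bar v$. \qed

\subsection{Proof of Theorem~\ref{thm:nmf}}
Let $\fv_k$ be the rows of $\F$, and put $u_i=\min_k\|\yv_i-\fv_k\|$.

\paragraph{Most vertices are sharp.}
The matrix $\Om=\I-\F(\F^\T\F)^{-1}\F^\T$ is an orthogonal projection of rank $K-p$. Call $k$ \emph{regular} if $\|\Om\ev_k\|^2\le1/8$. Since $\sum_k\|\Om\ev_k\|^2=K-p$, at most $8(K-p)$ indices are not regular. Every probability vector $\tv$ satisfies $\|\ev_k^\T-\tv\|\le\sqrt2(1-\theta_k)$. For a regular $k$ it follows that
\[
\gamma\|\fv_k-\tv\F\|\ge\|(\ev_k^\T-\tv)(\I-\Om)\|\ge(\ev_k^\T-\tv)(\I-\Om)\ev_k\ge\frac{1-\theta_k}2 .
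\]
Thus
\begin{equation}
\label{eq:sharp}
\frac{1-\theta_k}{2\gamma}\le\|\fv_k-\tv\F\|\le\sqrt2\,\gamma(1-\theta_k).
\end{equation}
In particular $\|\fv_k-\fv_l\|\ge7a$ for every regular $k$ and every $l\ne k$.

\paragraph{The score bounds the distance to a vertex.}
In~\eqref{eq:score} put the weight $\theta_{ik}$ on the node $i_k$. By~\eqref{eq:valid}, the first sum is at least $u_i-\bar\beta_i$, the norm in the second term is at most $2\bar\beta_i$, and the last sum is at most $\bar\beta_i$. Hence
\begin{equation}
\label{eq:ucb}
s_i\ge u_i\qquad\text{for all }i.
\end{equation}

\paragraph{Regular pure nodes have small scores.}
Let $k$ be regular and $i=i_k$. Given $\alpha$, put $\tv=\sum_j\alpha_j\tv_j$ and $\beta_\alpha=\sum_j\alpha_j\beta_j$. By~\eqref{eq:valid} and~\eqref{eq:sharp}, the objective in~\eqref{eq:score} is at most
\[
\sqrt2\,\gamma(1-\theta_k)+\beta_\alpha+\beta_i-\Lambda\Bigl(\frac{1-\theta_k}{2\gamma}-\beta_\alpha-\beta_i\Bigr)-2\Lambda\beta_\alpha\le(1+\Lambda)\beta_i .
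\]
Hence $s_{i_k}\le7\Lambda\bar\beta_{i_k}$.

\paragraph{The scan.}
By~\eqref{eq:ucb}, every scanned point is within $a$ of some $\fv_k$. Two accepted points cannot be within $a$ of the same $\fv_k$. So the cap of $K$ points never causes a rejection, and the rows of $\tilde\F$ have norm at most $\gamma+a$.

Call $k$ \emph{good} if it is regular and $7\Lambda\bar\beta_{i_k}\le a$. For a good $k$ the node $i_k$ is scanned. Therefore some accepted node $j$, possibly $i_k$ itself, has $s_j\le s_{i_k}$ and $\|\yv_j-\yv_{i_k}\|\le2a$. Then $\|\yv_j-\fv_k\|\le3a$, while $\|\yv_j-\fv_l\|\ge4a$ for $l\ne k$. It follows that distinct good indices give distinct nodes $j$, and that
\[
\|\yv_j-\fv_k\|=u_j\le s_j\le7\Lambda\bar\beta_{i_k}.
\]
At most $8(K-p)+C\sum_k\bar\beta_{i_k}^2$ indices are not good. Match them arbitrarily with the remaining rows of $\tilde\F$, at a squared cost of at most $(2\gamma+a)^2$ each. This proves the first bound for $\tilde\F$. The singular values of $\Pi\F$ lie in $[1/\gamma,\gamma]$, so Mirsky's inequality gives $\|\hF-\tilde\F\|_F\le\|\Pi\F-\tilde\F\|_F$. The bound for $\hF$ follows.

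\paragraph{The memberships.}
Relabel the communities so that $\Pi=\I$, and put $\hF^\dagger=(\hF^\T\hF)^{-1}\hF^\T$. Then
\[
\Y\hF^\dagger-\Th=(\Y-\Th\F)\hF^\dagger+\Th(\F-\hF)\hF^\dagger-\Th(\I-\hF\hF^\dagger).
\]
Here $\|\hF^\dagger\|\le\gamma$, $\|\Th\|\le\kappa\sqrt N$, and $\I-\hF\hF^\dagger$ is an orthogonal projection of rank $K-p$. This gives the second bound for $\Y\hF^\dagger$. Projecting the rows onto the simplex does not increase the error. \qed

\subsection{Proof of Lemma~\ref{lem:B}}
Write $\A^+=\A^+_{16\tau}$ and $\Q=\Q_{16\tau}(\A)$. Then
\[
\Th(N^{-1}\F\hL\F^\T-\B)\Th^\T=\Pm\A^+\Pm-\Pm=-\Pm(\I-\Q)-\Pm\A^+\E .
\]
This matrix is unchanged when multiplied on the right by $\U\U^\T$. We have $\|\Pm(\I-\Q)\|\le17\tau$ and $\|\Pm\A^+\|\le2$. So~\eqref{eq:basic} gives
\[
\|N^{-1}\F\hL\F^\T-\B\|_F\le\frac{\kappa^2}N\bigl(17\tau\|(\I-\Q)\U\|_F+2\|\E\U\|_F\bigr).
\]
If a column $\uv$ of $\U$ has eigenvalue $x$ with $|x|\ge32\tau$, then $16\tau\|(\I-\Q)\uv\|\le\|(\A-x\I)\uv\|=\|\E\uv\|$. There are $\nu$ other columns. Hence $\|(\I-\Q)\U\|_F\le\sqrt\nu+\|\E\U\|_F/(16\tau)$. Finally, \eqref{eq:rowa} with $\W=\U$ and~\eqref{eq:incoh} give
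\[
\|\E\U\|_F^2\le\frac CN\sum_i(\ell d_i+\ell^2)=CK\ell(\bar d+\ell). \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:main}}
We work on $\mathcal E$ and prove both statements together. In case (i), $\eps$ is given by~\eqref{eq:eps}. In case (ii), $\eps^2=\bar d\ell/\lambda_K^2$, and by~\eqref{eq:tau} we may take $C'$ so large that $\lambda_K\ge32\tau$.

\paragraph{Preliminary bounds.}
In both cases,
\begin{equation}
\label{eq:prelim}
\frac\nu K+\frac1N+\frac\ell D\le C\eps^2 .
\end{equation}
To see this, note that $\lambda_1\le D$ and $\sum_k\lambda_k^2=\|\Pm\|_F^2\le n\bar d$.

In case (i), every index counted by $\nu$ contributes at least $c$ to the sum in~\eqref{eq:eps}, and every index contributes at least $\ell/D$. At least half of the indices have $\lambda_k^2\le2ND$, and each of these contributes at least $c/N$.

In case (ii) we have $\nu=0$ and $1/N\le\bar d/\lambda_K^2$. Every row of $\B$ has sum at least its Euclidean norm, hence at least $\sigma_K(\B)$. By~\eqref{eq:basic},
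\[
n\bar d=\one^\T\Th\B\Th^\T\one\ge(N/\kappa^2)^2K\sigma_K(\B)\ge cn\lambda_K .
\]
So $\ell/D\le\ell/\lambda_K\le C\eps^2$, which completes~\eqref{eq:prelim}. We also record that $\bar d\ge c\lambda_K\ge c\ell$ in case (ii).

If $p\ge1$, then Weyl's inequality and~\eqref{eq:basic} give
\begin{equation}
\label{eq:top}
\lambda_1\ge15\tau,\qquad \|\hL\|\le2\lambda_1\le CN\|\B\|.
\end{equation}

\paragraph{Degenerate cases.}
If $p=0$, then $\nu=K$. So if $p=0$ or $N<2\kappa^2$, then $\eps\ge c$ by~\eqref{eq:prelim}. In this situation~\eqref{eq:main} follows from $\|\hTh-\Th\|_F^2\le2n$, $\|\Th\|_F^2\ge n/\kappa^2$ and $\|\hB\|\le C\|\B\|$. The last inequality holds by~\eqref{eq:top}, or because $\hB=0$. From now on $p\ge1$ and $N\ge2\kappa^2$.

\paragraph{The average variance.}
If $\sigma_k(\A)\ge\tau$, then $k\le K$ and $\sigma_k(\A)\ge\max\{\tau,\lambda_k/2\}$ by Weyl's inequality. In case (i) this gives
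\[
\frac\ell K\sum_jd_j\|\ev_j^\T\A_\tau^+\|^2\le\frac{D\ell}K\|\A_\tau^+\|_F^2
\le\frac{D\ell}K\sum_{k\le K}\min\Bigl\{\frac1{\tau^2},\frac4{\lambda_k^2}\Bigr\}\le C\eps^2 .
\]
In case (ii), \eqref{eq:deloc} gives $\|\A_\tau^+\|_{2,\infty}^2\le C/(N\lambda_K^2)$, and the same sum is at most $C\ell\bar d/\lambda_K^2$. With~\eqref{eq:prelim} we conclude that $\bar v\le C\eps^2$ in both cases.

\paragraph{Conclusion.}
Since $K-p\le\nu$, Lemma~\ref{lem:embed} and Theorem~\ref{thm:nmf} yield
\[
\|\hF-\Pi\F\|_F^2\le CK\eps^2,\qquad \|\hTh-\Th\Pi^\T\|_F^2\le Cn\eps^2 .
\]
This proves the bound for $\hTh$.

Next, $\ell(\bar d+\ell)\le C\lambda_1^2\eps^2$. In case (i) this holds because $\bar d+\ell\le2D$, while~\eqref{eq:top} gives $D\ell/\lambda_1^2\le1$ and hence $D\ell/\lambda_1^2\le\eps^2$. In case (ii) it holds because $\ell\le C\bar d$. By Lemma~\ref{lem:B}, \eqref{eq:prelim} and~\eqref{eq:top},
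\[
\|\hB-\Pi\B\Pi^\T\|_F\le\frac{2\gamma}N\|\hL\|\,\|\hF-\Pi\F\|_F+\|N^{-1}\F\hL\F^\T-\B\|_F
\le\frac{C\lambda_1\sqrt K\,\eps}N .
\]
It remains to use $\lambda_1\le\kappa^2N\|\B\|$. \qed

\subsection{Proof of Corollary~\ref{cor:psu}}
By~\eqref{eq:basic} we have $\lambda_K\ge cN\|\B\|/\kappa_\B$ and $\bar d\le\lambda_1\le CN\|\B\|$. Also $d_i=\tv_i\B\Th^\T\one\le\kappa\sqrt KN\|\B\|$. Since $\|\B\|\ge\rho$, the assumption gives $N\|\B\|\ge C'\kappa_\B^2\sqrt K\ell$. Hence $D\le C\sqrt KN\|\B\|$ and $\lambda_K^2\ge cC'D\ell$. For a large $C'$ the second part of Theorem~\ref{thm:main} applies, with
\[
\eps^2=\frac{\bar d\ell}{\lambda_K^2}\le C\kappa_\B^2\frac{\ell}{N\rho}.
\]
Finally, $\sqrt K\|\B\|\le\kappa_\B\|\B\|_F$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We combine Assouad's argument~\cite{Tsybakov} with the second moment method for a signal at an unknown position~\cite{IS}. For each weak direction of $\B$ we hide one node whose displacement in that direction changes a vertex of the simplex. All constants in this proof are absolute.

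\paragraph{Construction.}
Split the nodes into $K$ groups of size $\lfloor N\rfloor$ or $\lceil N\rceil$. Form $q=\lfloor K/3\rfloor$ blocks of three groups each. For a small $c_1\le1/10$ and $j\le q$ put
\[
\rho_0=\frac{D_*}{20N},\qquad t_j=\frac{\mu_{K+1-j}}{4c_0D_*}\in\Bigl[0,\frac14\Bigr],\qquad
\delta_j^2=c_1^2\min\Bigl\{1,\frac{\log N}{D_*t_j^2}\Bigr\}.
\]
If $q\ge q_0$, let $G$ be the adjacency matrix of the graph in Lemma~\ref{lem:gw}, and let $J=\{1,\dots,q\}$. Otherwise let $G=0$ and $J=\{1\}$. In both cases $|J|\ge cK$, and $J$ corresponds to the $|J|$ smallest values $\mu_k$. Therefore
\begin{equation}
\label{eq:H}
H:=\sum_{j\in J}\delta_j^2\ge cK\eps_*^2 .
\end{equation}

Let $\omega\in\{0,1\}^q$ vanish outside $J$. Every node of block $j$ receives a position $(x,y)$ in the plane:
\begin{itemize}
\item the first group sits at $(-1,0)$ and the second at $(1,0)$;
\item one fixed node of the third group sits at $(0,1)$, and its other nodes, the \emph{candidates}, sit at $(\delta_j,1-\delta_j)$;
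\item if $\omega_j=1$, one candidate $\iota_j$ is moved to $(\delta_j,1+\delta_j)$.
\end{itemize}
Two nodes of block $j$ are joined with probability $\rho_0(1+xx'/4+t_jyy')\in[3\rho_0/4,2\rho_0]$. Nodes of different blocks $j$ and $j'$ are joined with probability $\rho_0G_{jj'}/(4\Delta)$. Each of the at most two remaining groups is an isolated pure community with edge probability $\rho_0$.

\paragraph{The models belong to $\mathcal M$.}
The positions in block $j$ lie in the triangle with vertices $(-1,0)$, $(1,0)$ and $(\omega_j\delta_j,1+\omega_j\delta_j)$, and each vertex is occupied by a node. The edge probabilities are affine in each position. Taking barycentric coordinates as memberships, we obtain an MMSB $(\Th,\B)$ with a pure node in every community.

The matrix $\Th$ is block diagonal, and each of its rows is within $Cc_1$ of the indicator of the node's group. So $\Th$ is within $Cc_1\sqrt N$ of the group indicator matrix in operator norm. Its condition number is at most $2$ if $c_1$ is small and $N_0$ is large. The expected degrees are at most $3\lceil N\rceil(2\rho_0+\rho_0/4)\le D_*$.

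We have $\B=\Tm\M\Tm^\T$ for the following matrices. The matrix $\Tm$ is block diagonal, with the rows $(1,x,y)$ of the three vertices in each block and the entry $1$ for each remaining community. It satisfies $c\le\sigma_K(\Tm)\le\|\Tm\|\le C$. After a reordering of coordinates, $\M/\rho_0$ is the direct sum of $\I_q+G/(4\Delta)$, $\I_q/4$, $\mathrm{diag}(t_j)$ and $\I_{K-3q}$. Hence $\sigma_k(\M)\ge\rho_0\mu_k/(4c_0D_*)$ for all $k$. By~\eqref{eq:basic}, $\lambda_k\ge c\mu_k/c_0$ with $c$ independent of $c_0$. We fix $c_0$ so small that $\lambda_k\ge\mu_k$.

\paragraph{Separation.}
Put $h(\omega,\omega')=\sum_j\delta_j^2|\omega_j-\omega_j'|$. We claim that any two models of the family, with any moved nodes, satisfy for every $\Pi$
\begin{equation}
\label{eq:sep}
\|\Th-\Th'\Pi^\T\|_F^2\ge cN\,h(\omega,\omega'),\qquad
\|\B-\Pi\B'\Pi^\T\|_F^2\ge c\rho_0^2\,h(\omega,\omega').
\end{equation}

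Let $\omega_j\ne\omega_j'$, and consider the column of $\Th$ which belongs to the upper vertex of block $j$. On the third group of this block it differs entrywise by at least $1/2$ from every other column of $\Th'$. From the same column of $\Th'$ it differs by $(1-\delta_j)-(1-\delta_j)/(1+\delta_j)\ge\delta_j/2$ at every candidate which is not moved. This proves the first inequality.

For the second, note that the largest off-diagonal entry in block $j$ of $\B$ is $\rho_0(1+\omega_j\delta_j/4)$. If $q<q_0$, it suffices to compare the largest off-diagonal entries of $\B$ and $\B'$. Let $q\ge q_0$. Call a block \emph{broken} if the permutation does not map it onto a block. Let $b$ blocks be broken, and let $m$ blocks be mapped onto other blocks.
\begin{itemize}
\item In a broken block, an entry of size at least $3\rho_0/4$ is compared with one of size at most $\rho_0/4$. This costs at least $\rho_0^2/4$.
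\item Extend the map of the unbroken blocks to a permutation of $\{1,\dots,q\}$. By Lemma~\ref{lem:gw}, it changes $G$ on at least $c_Gm$ pairs. At most $2\Delta b$ of these pairs involve a broken block, and each of the others costs at least $\rho_0^2/(4\Delta)^2$.
\item A block which is mapped onto itself and has $\omega_j\ne\omega_j'$ costs at least $\rho_0^2\delta_j^2/16$.
\end{itemize}
The first two items cost at least $c\rho_0^2(b+m)$ in total. Since $\delta_j\le1$, this proves~\eqref{eq:sep}.

\paragraph{A single bit cannot be tested.}
Draw the bits $\omega_j$, $j\in J$, and the candidates $\iota_j$ independently and uniformly. The pair $(\omega_j,\iota_j)$ affects only the edges inside block $j$. Moving a candidate changes the probabilities of at most $4N$ edges, each by at most $3\rho_0t_j\delta_j$. Under $\omega_j=0$ each of these edges has variance at least $\rho_0/2$, because $\rho_0\le1/20$. So the $\chi^2$-divergence for one edge is at most
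\[
\xi:=18\rho_0t_j^2\delta_j^2\le c_1^2\,\frac{\log N}N .
\]
Let $L_i$ be the likelihood ratio of the model with candidate $i$ moved to the model with $\omega_j=0$. Under the latter, $\EE L_i^2\le(1+\xi)^{4N}\le N^{4c_1^2}$. For $i\ne i'$ the ratios $L_i$ and $L_{i'}$ share a single edge, so $\EE L_iL_{i'}\le1+\xi$. There are at least $N-2$ candidates. The $\chi^2$-divergence of the mixture is therefore at most
\[
\frac{N^{4c_1^2}}{N-2}+\xi\le1
\]
for $N\ge N_0$. Consequently, the laws of $\A$ given $\omega_j=0$ and given $\omega_j=1$ are within $1/2$ in total variation. Every guess of $\omega_j$ is wrong with probability at least $1/4$.

\paragraph{Conclusion.}
For every estimator $\hat\omega$ supported on $J$ we have $\EE h(\hat\omega,\omega)\ge H/4$. As $h\le H$, it follows that $h(\hat\omega,\omega)\ge H/8$ with probability at least $1/8$.

Given $\hTh$, let $\hat\omega$ be the index of a model of the family whose membership matrix is closest to $\hTh$ up to permutation. By the triangle inequality and~\eqref{eq:sep},
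\[
\min_\Pi\|\hTh-\Th\Pi^\T\|_F^2\ge cN\,h(\hat\omega,\omega).
\]
In the same way, $\hB$ yields an estimator $\hat\omega$ with $\min_\Pi\|\hB-\Pi\B\Pi^\T\|_F^2\ge c\rho_0^2\,h(\hat\omega,\omega)$. Since $\|\Th\|_F^2\le n$ and $\|\B\|\le7\rho_0$, both claims follow from~\eqref{eq:H}. \qed

\end{document}
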